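# Approaching the Best Online Algorithm under Switching Costs: Sampled Predictions, Path Lengths, and Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

A cloud operator who has fitted a probabilistic model of demand must still choose a provisioning algorithm, and the best choice changes with the workload. This paper asks whether one can compete with all online algorithms at once. We consider convex Lipschitz operational costs on a bounded convex action set and norm switching costs with coefficient $\alpha$. Demand is exogenous but arbitrarily correlated, and the model is accessed only by sampling the next observation after a given history. For every $\ell_p$ norm, $1\le p\le\infty$, and every fixed $\epsilon>0$, we give an algorithm that uses quasi-polynomially many samples and oracle calls in the horizon, the dimension and the numerical parameters. Its expected cost exceeds that of any online policy with expected path length $L$ by at most $\epsilon\alpha L$, plus a chosen additive tolerance and a term proportional to the model's one-step total variation error. With a correct model and nonnegative costs, this is a $(1+\epsilon)$-approximation of the optimal online policy up to that tolerance. The same holds for finite metrical task systems, where exponential dependence on $1/\epsilon$ is necessary.

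CCS Concepts: • **Theory of computation → Online algorithms**; **Stochastic control and optimization**; • **Computer systems organization → Cloud computing**.

Additional Key Words and Phrases: online optimization; switching costs; multistage stochastic programming

## 1 INTRODUCTION

Provisioning cloud resources involves two kinds of cost. *Operational costs* depend on how well the current allocation fits the current demand. *Switching costs* are paid when the allocation changes. Because of the latter, a good decision depends on future demand, and also on what the provider will learn before it next moves.

Comden, Yao, Chen, Xing and Liu [7] studied which algorithm a provider should run. They bounded the dynamic regret of several controllers by a prediction error budget and the path length $L$ of the comparator. On Azure traces, they found that the budget grows linearly with the horizon $T$, and that the best controller varies with the virtual machine and the switching cost. They therefore proposed selecting from a finite list of controllers at runtime.

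Linear regret against hindsight is often unavoidable when demand is noisy. What matters then is the distance to the best *online* algorithm for the workload, which need not be on any list. It is defined by a dynamic program over all histories, with $T$ nested expectations. To our knowledge, the general sampling methods available either have complexity bounds exponential in $T$, or accept an error proportional to $T$ however rarely the best policy moves.

We show that the error can instead be made an arbitrarily small fraction of the comparator's switching cost. Our contributions are as follows.

1. Prediction error is modeled by a budget $B_T$ on one-step distributional error. It is zero for a correct model of noisy demand. (Section 3)
2. For convex Lipschitz costs, bounded actions, exogenous demand and any $\ell_p$ switching norm, we bound the regret against all online policies by $\epsilon\alpha L$, plus a tolerance and a term linear in $B_T$. The number of steps is quasi-polynomial for fixed $\epsilon$. For the Euclidean norm it does not depend on the dimension. For $p\le2$ the result covers general convex Lipschitz coupling of consecutive decisions. (Sections 4.3 and 4.4)
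3. For every norm, a simpler quasi-polynomial algorithm has the same guarantee with $O(\log T)$ in place of $\epsilon$. (Section 4.2)
4. We derive approximation schemes, up to an additive tolerance, for metrical task systems and convex body chasing with arbitrarily correlated requests. We also show that the $\epsilon\alpha L$ term cannot be removed in general. (Section 5)

The results concern tractability. The exponents are large, and we make no claim of practical speed.

## 2 RELATED WORK

Most work on Smoothed Online Convex Optimization compares with the offline optimum. Without predictions, the optimal competitive ratio in dimension $d$ is of order $d$ in every norm [1, 6, 17], and the optimal dynamic regret is of order $\sqrt{T(1+L)}$ [22]. Horizon control algorithms have bounds that improve with the prediction window and degrade with point prediction error [5, 7, 13]. These results do not bound the distance to the best online policy except through the distance to hindsight.

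The online benchmark is standard in multistage stochastic programming and has been studied for matching [16]. With conditional sampling, the bounds for sample average approximation [19] and nested stochastic approximation [12] are exponential in $T$. Goldberg and Chen [11] obtained polynomial time at fixed accuracy for optimal stopping.

The closest works are those of Zhang and Jaillet [21], for convex stage costs, and Cetin, Chen and Goldberg [4], for packing. They reach error $\epsilon T$ with $\exp(\mathrm{poly}(1/\epsilon))$ work per decision. When $L=T^{1-a}$ with $a>0$, reaching error $\epsilon L$ through these guarantees takes $\exp(T^{\Omega(a)})$ work. Our bound is $\exp(\mathrm{polylog}\,T)$ for every $L$, with the other parameters fixed.

Several ingredients come from earlier work. We evaluate the iterates of a method over policies by recursive simulation, as in [4, 21], and our inner recursion resembles [12]. Returning a random iterate to satisfy a fixed-point inequality in expectation is related to forecast hedging [10]. Our tree is Fenwick's [9], and dyadic representations of path length appear in [23]. Improving a logarithmic approximation to $1+\epsilon$ by first-order iterations is in the spirit of Sherman [20]. We learn lengths and directions separately as in [8], using the multiplicative update of [3]. The new step is to use these tools to reduce the depth of nested expectations from $T$ to $\mathrm{polylog}\,T$, at a loss charged only to movement.

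## 3 PROBLEM FORMULATION

### 3.1 Model

At timeslot $t\in\{1,\dots,T\}$ the provider chooses $x_t$ in a compact convex set $\mathcal X\subset\mathbb R^d$, which has diameter at most $D$ in a norm $\|\cdot\|$. The start $x_0\in\mathcal X$ is given and the demand is $y_t$. Write $\Delta_tx=x_t-x_{t-1}$ and $\mathrm{len}(x)=\sum_t\|\Delta_tx\|$. As in [7],

$$\mathrm{cost}(x)=\sum_{t=1}^T f(x_t,y_t)+\alpha\,\mathrm{len}(x),\tag{1}$$

where $\alpha>0$ and $f$ is convex in $x$. An oracle returns a subgradient $f'(x,y)$ of dual norm at most $G$.

Most of our results allow the more general form

$$\mathrm{cost}(x)=\sum_{t=1}^T c(x_t,\Delta_tx,y_t).\tag{2}$$

Here $c(x,v,y)$ is jointly convex in $(x,v)\in\mathcal X\times\mathbb R^d$, and the oracle returns a subgradient $(c_x,c_v)$ with $\|c_x\|_*\le G$ and $\|c_v\|_*\le\alpha$. This includes asymmetric and randomly varying switching costs.

After rescaling coordinates, assume $\|x\|_2\le\|x\|\le\chi\|x\|_2$. For $\ell_p$ norms, $\chi\le\sqrt d$. Let $\mathrm{sg}(z)$ be a vector with $\|\mathrm{sg}(z)\|_*\le1$ and $\langle\mathrm{sg}(z),z\rangle=\|z\|$. All oracles are fixed measurable maps.

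### 3.2 Online Optimization

Let $H_t$ be the history observed before choosing $x_t$, including any side information. The next history $H_{t+1}$ extends $H_t$, determines $y_t$, and is drawn from a kernel $P(\cdot\mid H_t)$. The kernel is arbitrary, except that it does not depend on the actions. The case where $y_t$ is already visible in $H_t$ is included.

An *online policy* $u$ starts at $u_0=x_0$ and chooses $u_t\in\mathcal X$ from $H_t$ and an independent random seed. It may know $P$ and use unlimited computation.

**Definition 1.** *The $L$-constrained online regret of an algorithm with actions $x$ is*

$$\mathcal R_T(L)=\sup\big\{\mathbb E[\mathrm{cost}(x)-\mathrm{cost}(u)]:\ u\text{ is an online policy},\ \mathbb E\,\mathrm{len}(u)\le L\big\}.$$

Thus the algorithm's expected dynamic regret exceeds that of any such policy by at most $\mathcal R_T(L)$.

### 3.3 Prediction Error Model

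A *forecaster* is a kernel $\hat P(\cdot\mid H)$ that we can sample at any history, real or simulated.

**Definition 2.** *Let $\beta_t$ be the total variation distance between $P(\cdot\mid H_t)$ and $\hat P(\cdot\mid H_t)$ on the real history. The error budget is $B_T=\mathbb E\sum_{t=1}^T\beta_t$.*

A *step* is one sample, one subgradient of the cost or norm, one Euclidean projection onto $\mathcal X$, one update of the learner in Definition 3, or one vector operation in exact arithmetic. For accuracy parameters $\epsilon,\delta\in(0,1]$, set

$$h=\lfloor\log_2T\rfloor+1,\qquad J=G+6\alpha h,\qquad N=\frac{2T\chi(1+G/\alpha)}{\delta}.$$

## 4 ONLINE ALGORITHMS

We first replace the chain of timeslots by a tree of depth $h$, on which nested simulation is affordable. We then remove the resulting loss by stacking polylogarithmically many copies of the tree algorithm. No algorithm needs to know $L$ or $B_T$.

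### 4.1 A Shallow Tree on the Timeslots

Let $\ell(t)$ be the largest power of two dividing $t$, and put $t^-=t-\ell(t)$ and $t^+=t+\ell(t)$. Make $t^-$ the *parent* of $t$. For a sequence $z$, write $\nabla_tz=z_t-z_{t^-}$.

**Lemma 1.** *For any vectors $z_0,\dots,z_T$,*

$$\Delta_sz=\nabla_sz-\sum_{t:\,t^+=s}\nabla_tz,\qquad \tfrac12\,\mathrm{len}(z)\le\sum_t\|\nabla_tz\|\le h\,\mathrm{len}(z).\tag{3}$$

*If $z_0=0$ and $\mu_s=0$ for $s>T$, then for any vectors $\mu_t,\lambda_t$,*

$$\sum_t\langle\mu_t,\Delta_tz\rangle=\sum_t\langle\mu_t-\mu_{t^+},\nabla_tz\rangle,\qquad \sum_t\langle\lambda_t,\nabla_tz\rangle=\sum_t\Big\langle\lambda_t-\sum_{s:\,s^-=t}\lambda_s,\ z_t\Big\rangle.\tag{4}$$

*Each timeslot lies in at most $h$ of the intervals $[t^-,t]$, and in at most $h$ of the intervals $[t,t^+]$.*

*Proof.* Passing to the parent clears the lowest nonzero binary digit. So $t\ge1$ is $s$ or an ancestor of $s$ exactly when $t\le s<t^+$. Hence $z_s=z_0+\sum_t\nabla_tz\,\mathbf 1\{t\le s<t^+\}$. Taking differences gives the identity and the first inequality in (3), and the first identity in (4). The second identity in (4) collects the coefficient of $z_t$.

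There are $h$ possible values of $\ell(t)$. For each value, the intervals of either family are disjoint. This proves the last claim, and the triangle inequality then gives the second inequality in (3). □

### 4.2 Utilizing a Single Layer

A *context* $Z_t$ consists of $H_t$ and auxiliary variables computed online up to slot $t$, using independent randomness. To *simulate* a context is to continue this computation with histories drawn from $\hat P$.

A *layer* is specified by a context and two vector-valued rules, $\lambda(z,Z_t)$ and $\gamma(x,Z_{t+1})$. The context must not depend on the layer's own outputs. At slot $t$ the layer computes

$$(x_t,\lambda_t)=\mathrm{Settle}(t,Z_t,x_{t^-}),$$

and we write $\gamma_t=\gamma(x_t,Z_{t+1})$. Settle runs gradient descent against the simulated responses of the children of $t$, for $m=\lceil(2T\chi J/(\delta\alpha))^2\rceil$ trials.

**Algorithm 1** $\mathrm{Settle}(t,Z_t,p)$

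1. Set $\xi_1=x_0$.
2. For $i=1,\dots,m$:
   - Simulate the context afresh from $Z_t$ to slot $\min\{t^+,T+1\}$, obtaining $\tilde Z$.
   - For each child $s\le T$ of $t$, let $\tilde\lambda_s$ be the second output of $\mathrm{Settle}(s,\tilde Z_s,\xi_i)$.
   - Set $q_i=\gamma(\xi_i,\tilde Z_{t+1})+\lambda(\xi_i-p,Z_t)-\sum_s\tilde\lambda_s$.
   - Let $\xi_{i+1}$ be the Euclidean projection of $\xi_i-Dq_i/(\chi J\sqrt m)$ onto $\mathcal X$.
3. Draw $I$ uniformly from $\{1,\dots,m\}$. Return $(\xi_I,\lambda(\xi_I-p,Z_t))$.

Returning a random iterate matters. Under a correct forecaster, the real children then respond with the same distribution as the simulated children did.

**Theorem 2.** *For cost (2) and any norm, play the layer with $Z_t=H_t$, $\lambda(z,Z_t)=2\alpha\,\mathrm{sg}(z)$ and $\gamma(x,Z_{t+1})=c_x(x,0,y_t)$. It takes $N^{O(h)}$ steps, and for every $L$,*

$$\mathcal R_T(L)\le 4h\alpha L+2JDB_T+\delta\alpha D.$$

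See Appendix A.2 for the proof.

### 4.3 Learning the Moves

The factor $h$ arises because one move of the comparator is charged on up to $h$ tree edges. We now propose a displacement for each edge and charge only the deviation from it. Each layer's proposals are learned from the layers before it.

**Definition 3.** *A norm is $\kappa$-learnable, for $\kappa\ge1$, if a deterministic learner picks $\nu^k$ in its unit ball from $g^1,\dots,g^{k-1}$ so that, for all sequences and all $\nu$ in the unit ball,*

$$\sum_{k=1}^K\langle g^k,\nu^k-\nu\rangle\le\Big(\kappa\sum_{k=1}^K\|g^k\|_*^2\Big)^{1/2}.$$

Suppose the unit ball carries a function with values in $[0,\Psi]$ that is 1-strongly convex in the norm. Then scale-free follow-the-regularized-leader gives $\kappa=O(\Psi)$ [15]. Also, $\|x\|_q^2/(2(q-1))$ is 1-strongly convex in $\ell_q$ for $1<q\le2$ [2]. These facts give the following cases.

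- Every norm is $O(\chi^2)$-learnable.
- For $1\le p\le2$, $\ell_p$ is $O(\log 2d)$-learnable. Use $q=\max\{p,1+1/\ln(3d)\}$, for which $\|x\|_q\le\|x\|_p\le e\|x\|_q$.
- A norm whose ball is the convex hull of $\pm v_1,\dots,\pm v_M$ is $O(\log 2M)$-learnable. Run the $\ell_1$ learner on the coefficients.

Set $\rho=\epsilon/(12h)$, $r^1=\delta D/(8T)$ and $K=\lceil\rho^{-2}(\kappa+\ln(8T/\delta))\rceil$. Let $Z_t^k$ consist of $H_t$ and all variables of layers $1,\dots,k$ up to slot $t$. Layer $k$ has context $Z^{k-1}$, which determines its proposals $a_t^k$ and reference path $b_t^k$ as below. It starts at $x_0^k=b_0^k=x_0$ and uses the rules

$$\lambda(z,Z_t^{k-1})=2\alpha\,\mathrm{sg}(z-a_t^k),\qquad \gamma(x,Z_{t+1}^{k-1})=c_x(x,\Delta_tb^k,y_t).$$

**Algorithm 2** Layered Move Learning, at slot $t$

1. Start a new learner for the norm and set $r_t^1=r^1$.
2. For $k=1,\dots,K$:
   - Get $\nu_t^k$ from the learner. Set $a_t^k=r_t^k\nu_t^k$ and $b_t^k=b_{t^-}^k+a_t^k$.
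   - Set $(x_t^k,\lambda_t^k)=\mathrm{Settle}(t,Z_t^{k-1},x_{t^-}^k)$.
   - Simulate $Z^{k-1}$ afresh to slot $\min\{t^+,T\}+1$. Set $\tilde\mu=c_v(x_t^k,\Delta_tb^k,\tilde y_t)$.
   - If $t^+>T$, set $\tilde\mu^+=0$. Otherwise let $\tilde x$ be the action returned by $\mathrm{Settle}(t^+,\tilde Z^{k-1}_{t^+},x^k_{(t^+)^-})$, and set $\tilde\mu^+=c_v(\tilde x,\Delta_{t^+}\tilde b^k,\tilde y_{t^+})$.
   - Give $g_t^k=(\tilde\mu-\tilde\mu^+-\lambda_t^k)/(4\alpha)$ to the learner.
   - Set $r_t^{k+1}=\min\{D,\ r_t^k(1-\rho\langle g_t^k,\nu_t^k\rangle)\}$.
3. Play $\bar x_t=\frac1K\sum_kx_t^k$.

The action $x^k_{(t^+)^-}$ is already known at slot $t$, because $(t^+)^-\le t^-$. Simulating $Z^{k-1}$ runs only the first $k-1$ layers, so the recursion is well founded.

**Theorem 3.** *For cost (2) and a $\kappa$-learnable norm, Algorithm 2 takes $N^{O(hK)}$ steps, and for every $L$,*

$$\mathcal R_T(L)\le\epsilon\alpha L+2JDB_T+\delta\alpha D.\tag{5}$$

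See Appendix A.3 for the proof. Although the algorithm simulates far ahead, only one-step errors on the real history enter (5).

### 4.4 Learning the Prices

For norms such as $\ell_\infty$, it is the dual norm that is easy to learn. For cost (1), we then learn a price $\nu_t^k$ for each move and a radius $r_t^k$ within which a tree edge is free.

Keep $\rho$ and $r^1$, and set $\eta=\rho^2/\kappa$ and $K=\lceil\kappa\rho^{-3}\ln(8T/\delta)\rceil$. With $\nu_{T+1}^k=0$, layer $k$ uses

$$\lambda(z,Z_t^{k-1})=4\alpha\,\mathrm{sg}(z)\,\mathbf 1\{\|z\|>r_t^k\},\qquad \gamma(x,Z_{t+1}^{k-1})=f'(x,y_t)+\alpha(\nu_t^k-\nu_{t+1}^k).$$

**Algorithm 3** Layered Price Learning, at slot $t$

1. Start a new learner for the dual norm and set $r_t^1=r^1$.
2. For $k=1,\dots,K$:
   - Get $\nu_t^k$ from the learner. Set $(x_t^k,\lambda_t^k)=\mathrm{Settle}(t,Z_t^{k-1},x_{t^-}^k)$.
   - Set $A_t^k=\mathbf 1\{\|\nabla_tx^k\|>r_t^k\}$. Let $a_t^k$ be $\nabla_tx^k$, rescaled to length $r_t^k$ if $A_t^k=1$.
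   - Set $b_t^k=b_{t^-}^k+a_t^k$ and give $-\Delta_tb^k$ to the learner.
   - Set $r_t^{k+1}=\min\{D,\ r_t^k(1-\eta(\rho-A_t^k))\}$.
3. Play $\bar x_t=\frac1K\sum_kx_t^k$.

**Theorem 4.** *For cost (1) and a norm whose dual is $\kappa$-learnable, Algorithm 3 takes $N^{O(hK)}$ steps and satisfies (5) for every $L$.*

See Appendix A.4 for the proof. Table 1 summarizes the three theorems.

**Table 1.** Regret, in addition to $2JDB_T+\delta\alpha D$, and number of steps.

| Norm | Cost | Regret | Steps |
|---|---|---|---|
| any | (2) | $4h\alpha L$ | $\exp O(\log^2N)$ |
| any | (2) | $\epsilon\alpha L$ | $\exp O(\chi^2\epsilon^{-2}\log^5N)$ |
| $\ell_2$ | (2) | $\epsilon\alpha L$ | $\exp O(\epsilon^{-2}\log^5N)$ |
| $\ell_p$, $1\le p<2$ | (2) | $\epsilon\alpha L$ | $\exp O(\epsilon^{-2}\log^5(dN))$ |
| $\ell_p$, $2<p\le\infty$ | (1) | $\epsilon\alpha L$ | $\exp O(\epsilon^{-3}\log^7(dN))$ |

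### 4.5 Algorithm Selection

Bound (5) compares with every controller considered in [7], under every parameter setting, and with every online rule for switching among them. The provider is left to choose a prediction window and a forecaster.

**Corollary 5.** *In the setting of Theorem 3 or 4, restart the algorithm every $w\le T$ slots from its current action, with $\delta=1$. Its work per slot is then independent of $T$, and*

$$\mathcal R_T(L)\le\epsilon\alpha L+2JDB_T+3\alpha D\lceil T/w\rceil.$$

*Proof.* In each block, condition on the past and restart the comparator from our action. This adds at most $D$ to its length and $\alpha D$ to its cost. Apply (5) and sum over blocks. □

Given $M$ forecasters whose likelihoods can be evaluated, let $\hat P$ be their Bayesian mixture with a uniform prior. The laws of the whole history satisfy $\mathrm{KL}(P\|\hat P)\le\min_j\mathrm{KL}(P\|\hat P_j)+\ln M$. The chain rule, Pinsker's inequality and Cauchy–Schwarz give

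$$B_T\le\sqrt{\tfrac T2\Big(\min_j\mathrm{KL}(P\|\hat P_j)+\ln M\Big)}.$$

So the forecaster can be selected by likelihood alone, without reference to $f$ or $\alpha$.

## 5 CONSEQUENCES AND LIMITS

Let $\mathrm{ON}$ be the infimum of the expected cost over online policies.

**Corollary 6.** *Suppose $\hat P=P$ and $\epsilon$ is fixed. Expected cost at most $(1+\epsilon)\mathrm{ON}+\delta\alpha D$ is achievable in the following settings.*

(a) *Cost (1) with $f\ge0$ and any $\ell_p$ norm, in a number of steps quasi-polynomial in $T$, $d$, $G/\alpha$ and $1/\delta$.*

(b) *Chasing convex bodies contained in $\mathcal X$ in any $\ell_p$ norm, with $\alpha=1$, given oracles for nearest points and for subgradients of the distance to a body. The number of steps is quasi-polynomial in $T$, $d$ and $1/\delta$.*

(c) *Any $n$-state metrical task system with nonnegative $G$-Lipschitz tasks and $\alpha=1$. The time is quasi-polynomial in $T$, $n$, $G$, $1/\delta$ and the ratio $\Theta$ of the largest to the smallest distance.*

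*Proof.* Part (a) follows from (5), since $\alpha\,\mathrm{len}(u)\le\mathrm{cost}(u)$.

For (b), take $f$ to be twice the distance to the requested body, and play the point of the body nearest to $\bar x_t$. By the triangle inequality, the resulting movement is at most $\mathrm{cost}(\bar x)$.

For (c), let $\mathcal X$ be the probability simplex, let $f(x,y)=\langle y,x\rangle$, and use the earthmover norm on vectors with sum zero. Its ball is the convex hull of the vectors $(e_i-e_j)/\mathrm{dist}(i,j)$, so $\kappa=O(\log n)$, and $\chi\le\Theta\sqrt n$. Apply Theorem 3. Moving a random state by an optimal transport plan from $\bar x_{t-1}$ to $\bar x_t$ preserves the expected cost. □

A construction based on secret sharing [18] and interactive verification [14] shows that some loss in the movement term is needed.

**Proposition 7.** *For each $T\ge2$ there is a metric with $O(T^4)$ states and distances in $\{1,2\}$ with the following property. For every algorithm that draws fewer than $2^{T-1}$ samples, there is a process with task costs in $\{0,2T\}$, $\alpha=1$ and $\hat P=P$ on which $\mathcal R_T(T)\ge1/2$.*

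See Appendix A.5 for the proof. Taking $\epsilon=1/(5T)$ and $\delta=1/10$ shows that (5) requires $2^{\Omega(1/\epsilon)}$ samples in setting (c).

## 6 CONCLUSION

For convex Lipschitz provisioning with bounded actions, $\ell_p$ switching costs and exogenous demand, a correct conditional sampler suffices to match every online algorithm up to an $\epsilon$ fraction of its switching cost and an additive tolerance. For fixed $\epsilon$ the work is quasi-polynomial, with no Markov or mixing assumption. Errors in the sampler enter through a single one-step budget.

We have not determined whether polynomial time is possible for fixed $\epsilon$, or whether the factor $\chi^2$ in the exponent can be avoided for arbitrary norms. Demand that reacts to provisioning decisions is also outside the model.

## A PROOFS

Fix an online policy $u$. By conditioning on its seed, we may assume that $u_t$ is a function of $H_t$. Write $\sigma_t=\|\nabla_tu\|$. Then $\sigma_t\le D$, and $\sum_t\sigma_t\le h\,\mathrm{len}(u)$ by (3).

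### A.1 Common Lemmas

**Lemma 8.** *Let $\mathcal G$ be everything generated up to a point in slot $t$, after $Z_t$ is computed and before $H_{t+1}$ is revealed. Let $\phi\in[-C,C]$ be computed from $\mathcal G$, a later context $Z_s$ and fresh randomness. Let $\tilde\phi$ be computed in the same way from a fresh simulation started at $Z_t$. Then*

$$|\mathbb E\phi-\mathbb E\tilde\phi|\le2C\,\mathbb E\sum_{j=t}^{s-1}\beta_j.$$

*Proof.* Couple the two continuations given $\mathcal G$. While they agree, draw their next histories from a maximal coupling and use the same internal randomness. They first separate in the transition out of slot $j$ with probability $\mathbb E[\beta_j\mathbf 1\{\text{agreement up to }j\}]\le\mathbb E\beta_j$. If they agree through slot $s$, then $\phi=\tilde\phi$. □

For a layer, define its residual

$$S=\sum_{t=1}^T\Big\langle\gamma_t+\lambda_t-\sum_{s:\,s^-=t}\lambda_s,\ x_t-u_t\Big\rangle.$$

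**Lemma 9.** *If $\|\gamma\|_*\le\Gamma$, $\|\lambda\|_*\le\Lambda$ and $\Gamma+h\Lambda\le J$, then*

$$\mathbb ES\le\tfrac12\delta\alpha D+2(\Gamma+h\Lambda)DB_T.$$

*Proof.* The children of $t\ge1$ have the form $t+2^j$ with $2^j<\ell(t)$, so there are at most $h-1$ of them. Hence $\|q_i\|_2\le\chi\|q_i\|_*\le\chi J$ in Algorithm 1. The Euclidean diameter of $\mathcal X$ is at most $D$. The regret bound for projected gradient descent [24], which holds for every sequence $q_i$, gives

$$\frac1m\sum_{i=1}^m\langle q_i,\xi_i-u_t\rangle\le\frac{\chi JD}{\sqrt m}\le\frac{\delta\alpha D}{2T}.$$

Condition on $Z_t$ and $x_{t^-}$. Let $\tilde q$ be the vector produced by one additional, independent trial at the returned action $x_t$. Given $I$ and $\xi_I$, trial $I$ also uses fresh randomness. Thus $(x_t,\tilde q)$ and $(\xi_I,q_I)$ have the same law, and

$$\mathbb E\langle\tilde q,x_t-u_t\rangle\le\frac{\delta\alpha D}{2T}.$$

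The real $\gamma_t$ is computed from $x_t$ and $Z_{t+1}$. The real $\lambda_s$ of a child is computed from $x_t$, $Z_s$ and fresh randomness. These are exactly the computations that $\tilde q$ performs on a simulation. By Lemma 8, replacing the simulated terms by the real ones costs at most $2\Gamma D\,\mathbb E\beta_t$ for $\gamma_t$, and $2\Lambda D\,\mathbb E\sum_{j=s^-}^{s-1}\beta_j$ for each child $s$. Sum over $t$ and use the last claim of Lemma 1. □

**Lemma 10.** *Let $0<\eta\le1/2$, $|\theta^k|\le1$, $0<r^1\le D$ and $r^{k+1}=\min\{D,r^k(1-\eta\theta^k)\}$. For every $\sigma\in[0,D]$,*

$$\sum_{k=1}^K\theta^k(r^k-\sigma)\le\frac{r^1+\sigma\ln(D/r^1)}{\eta}+\eta K\sigma.$$

*Proof.* The function $\Phi(r)=r-\sigma\ln r$ is nondecreasing for $r\ge\sigma$, so truncating at $D$ does not increase it. Since $-\ln(1-z)\le z+z^2$ for $|z|\le1/2$,

$$\Phi(r^{k+1})-\Phi(r^k)\le-\eta\theta^k(r^k-\sigma)+\eta^2\sigma.$$

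Sum over $k$ and use $\Phi(r^1)-\Phi(r^{K+1})\le r^1+\sigma\ln(D/r^1)$. □

**Number of steps.** A child has a smaller value of $\ell$ than its parent. So one call of Settle has recursion depth at most $h$ and generates at most $(mh)^h$ trials. Each trial advances the context by at most $T$ slots.

Let $C_k$ bound the steps needed to advance $Z^k$ by one slot, so that $C_0=1$. In one slot, a layer makes at most two top-level calls of Settle and one further simulation. Hence $C_k\le O(T(mh)^h)\,C_{k-1}$. Since $m\le N^{O(1)}$, running $K$ layers for $T$ slots takes $N^{O(hK)}$ steps. This proves the step counts in Theorems 2–4.

### A.2 Theorem 2

*Proof.* We derive an inequality that also serves for Theorem 3. Let $b_0=x_0$ and $\nabla_tb=a_t$. Suppose $\lambda_t=2\alpha\,\mathrm{sg}(\nabla_tx-a_t)$, and let $(\gamma_t,\mu_t)$ be the subgradient of $c$ at $(x_t,\Delta_tb,y_t)$.

Since $c$ is $\alpha$-Lipschitz in its second argument, (3) gives

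$$\mathrm{cost}(x)\le\sum_tc(x_t,\Delta_tb,y_t)+\alpha\,\mathrm{len}(x-b)\le\sum_tc(x_t,\Delta_tb,y_t)+\sum_t\langle\lambda_t,\nabla_tx-a_t\rangle.$$

By convexity,

$$c(x_t,\Delta_tb,y_t)-c(u_t,\Delta_tu,y_t)\le\langle\gamma_t,x_t-u_t\rangle+\langle\mu_t,\Delta_t(b-u)\rangle.$$

Write $\nabla_tx-a_t=\nabla_t(x-u)-(a_t-\nabla_tu)$. Apply the first identity of (4) to $b-u$ and the second to $x-u$. On every sample path,

$$\mathrm{cost}(x)-\mathrm{cost}(u)\le S+\sum_t\langle\mu_t-\mu_{t^+}-\lambda_t,\ a_t-\nabla_tu\rangle,\tag{6}$$

where $\mu_s=0$ for $s>T$.

In Theorem 2, $a_t=0$. The last sum is then at most $4\alpha\sum_t\sigma_t\le4h\alpha\,\mathrm{len}(u)$. Lemma 9 with $\Gamma=G$ and $\Lambda=2\alpha$ bounds $\mathbb ES$. □

### A.3 Theorem 3

*Proof.* Inequality (6) holds for each layer $k$. Condition on everything generated up to and including $(x_t^k,\lambda_t^k)$. The vector $a_t^k-\nabla_tu$ is then known and has norm at most $2D$. The pair $(\tilde\mu,\tilde\mu^+)$ is computed from a simulation exactly as $(\mu_t^k,\mu_{t^+}^k)$ is computed from the real continuation. Lemma 8 with $C=4\alpha D$ gives

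$$\mathbb E\langle\mu_t^k-\mu_{t^+}^k-\lambda_t^k,\ a_t^k-\nabla_tu\rangle\le4\alpha\,\mathbb E\langle g_t^k,a_t^k-\nabla_tu\rangle+8\alpha D\,\mathbb E\sum_{j=t}^{\min\{t^+,T\}}\beta_j.$$

By Lemma 1, the last terms sum over $t$ to at most $8\alpha hDB_T$. Combine this with Lemma 9, noting that $2(G+2\alpha h)+8\alpha h=2J$. Convexity of the cost gives

$$\mathbb E[\mathrm{cost}(\bar x)-\mathrm{cost}(u)]\le\tfrac12\delta\alpha D+2JDB_T+\frac{4\alpha}K\,\mathbb E\sum_t\sum_k\langle g_t^k,a_t^k-\nabla_tu\rangle.\tag{7}$$

Fix $t$ and write $\nabla_tu=\sigma_t\nu$ with $\|\nu\|\le1$. We have $\|g_t^k\|_*\le1$, so $\theta^k=\langle g_t^k,\nu_t^k\rangle$ lies in $[-1,1]$. By Lemma 10 with $\eta=\rho$, and by Definition 3,

$$\begin{aligned}\sum_k\langle g_t^k,a_t^k-\nabla_tu\rangle&=\sum_k\theta^k(r_t^k-\sigma_t)+\sigma_t\sum_k\langle g_t^k,\nu_t^k-\nu\rangle\\&\le\frac{r^1+\sigma_t\ln(8T/\delta)}\rho+\rho K\sigma_t+\sigma_t\sqrt{\kappa K}\\&\le K(r^1+3\rho\sigma_t).\end{aligned}$$

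The last inequality uses the choice of $K$. Finally,

$$4\alpha\sum_t(r^1+3\rho\sigma_t)\le\tfrac12\delta\alpha D+\epsilon\alpha\,\mathrm{len}(u).\tag{8}$$

Substituting in (7) proves (5). □

### A.4 Theorem 4

*Proof.* Write $F(x)=\sum_tf(x_t,y_t)$. Fix a layer and omit its index. Convexity of $f$, summation by parts and (4) give

$$S\ge F(x)-F(u)+\alpha\sum_t\langle\nu_t,\Delta_t(x-u)\rangle+\sum_t\langle\lambda_t,\nabla_t(x-u)\rangle.$$

Since $\|\nu_t\|_*\le1$,

$$\sum_t\langle\nu_t,\Delta_t(x-u)\rangle\ge\sum_t\langle\nu_t,\Delta_tb\rangle-\mathrm{len}(x-b)-\mathrm{len}(u).$$

By construction, $\langle\lambda_t,\nabla_tx\rangle=4\alpha(\|\nabla_t(x-b)\|+A_tr_t)$ and $\langle\lambda_t,\nabla_tu\rangle\le4\alpha A_t\sigma_t$. By (3), $4\sum_t\|\nabla_t(x-b)\|\ge2\,\mathrm{len}(x-b)$. Together these give

$$F(x)+\alpha\,\mathrm{len}(x-b)+\alpha\sum_t\langle\nu_t,\Delta_tb\rangle\le\mathrm{cost}(u)+S+4\alpha\sum_tA_t(\sigma_t-r_t).\tag{9}$$

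Let $\bar b$ be the average of the paths $b^k$. Apply Definition 3 at slot $s$ with comparator $\mathrm{sg}(\Delta_s\bar b)$ to get

$$K\|\Delta_s\bar b\|\le\sum_k\langle\nu_s^k,\Delta_sb^k\rangle+\Big(\kappa\sum_k\|\Delta_sb^k\|^2\Big)^{1/2}.$$

By (3), $\|\Delta_sb^k\|\le r_s^k+\sum_{t:\,t^+=s}r_t^k$. Each $r_t^k$ appears for at most two values of $s$. By Minkowski's inequality, the square roots therefore sum over $s$ to at most $2\sum_t(\kappa\sum_k(r_t^k)^2)^{1/2}$.

Put $R_t=\sum_kr_t^k$. The update implies $\max_kr_t^k\le r^1+\eta R_t$. Using $\sqrt{ab}\le\rho a+b/(4\rho)$ and $\eta=\rho^2/\kappa$,

$$\Big(\kappa\sum_k(r_t^k)^2\Big)^{1/2}\le\rho R_t+\frac{\kappa(r^1+\eta R_t)}{4\rho}\le2\rho R_t+\frac{\kappa r^1}{4\rho}.$$

Convexity and the triangle inequality give

$$\mathrm{cost}(\bar x)\le\frac1K\sum_k\big[F(x^k)+\alpha\,\mathrm{len}(x^k-b^k)\big]+\alpha\,\mathrm{len}(\bar b).$$

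Combining these bounds with (9),

$$K\big(\mathrm{cost}(\bar x)-\mathrm{cost}(u)\big)\le\sum_kS^k+4\alpha\sum_t\Big[\sum_kA_t^k(\sigma_t-r_t^k)+\rho R_t+\frac{\kappa r^1}{8\rho}\Big].$$

With $\theta^k=\rho-A_t^k$, the bracket equals $\sum_k\theta^k(r_t^k-\sigma_t)+\rho K\sigma_t+\kappa r^1/(8\rho)$. Our parameters satisfy

$$\eta\le\rho,\qquad \frac{\ln(8T/\delta)}{\eta}\le\rho K,\qquad \frac1\eta+\frac{\kappa}{8\rho}\le K.$$

Lemma 10 therefore bounds the bracket by $K(r^1+3\rho\sigma_t)$. Now apply (8), and Lemma 9 with $\Gamma=G+2\alpha$ and $\Lambda=4\alpha$, for which $\Gamma+h\Lambda\le J$. □

### A.5 Proposition 7

*Proof.* Choose a prime $q$ with $2T<q\le4T$. A *table* assigns a value $s_\tau\in\mathbb F_q$ to each string $\tau$ over $\mathbb F_q\setminus\{0\}$ of length at most $T-1$. For each $\tau$ of length less than $T-1$, we require an affine function $\psi_\tau$ with $\psi_\tau(0)=s_\tau$ and $\psi_\tau(\omega)=s_{\tau\omega}$ for all $\omega\ne0$. Tables form a vector space. Call strings of length $T-1$ *leaves*.

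*The instance.* The states are a start state and the triples $(t,\omega,\psi)$ with $1\le t\le T$, $\omega\in\mathbb F_q$ and $\psi$ affine. The start is at distance 1 from every triple with $t=1$. States $(t,\omega,\psi)$ and $(t+1,\omega',\psi')$ are at distance 1 if $\psi'(0)=\psi(\omega')$. All other distinct states are at distance 2.

The history $H_t$ consists of independent uniform nonzero elements $\omega_1,\dots,\omega_{t-1}$. The history $H_T$ also shows the value of the corresponding leaf, and $H_{T+1}$ adds nothing. Put $\omega_0=0$. Task $t$ costs zero on the states $(t,\omega_{t-1},\psi)$, where for $t=T$ we also require $\psi(0)$ to equal the leaf value. It costs $2T$ elsewhere.

A policy that knows the table plays $\psi_{\omega_1\cdots\omega_{t-1}}$ for $t<T$, and the constant leaf value at $T$. Its cost and length are both $T$. Every trajectory costs at least $T$. It costs at least $T+1$ unless it is *perfect*, meaning that it pays no task cost and makes only unit moves.

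*Few samples reveal nothing about the root.* In a tree of height $j$, for any set of fewer than $2^j$ leaves, some table has root value 1 and vanishes on that set. This is clear for $j=0$. For $j>0$, at most one child subtree contains $2^{j-1}$ or more of the chosen leaves. Choose an affine function equal to 1 at zero and to 0 at that child, if there is one. Fill that subtree with zeros, and fill the others by induction and scaling.

Now draw a uniform table. Fix the algorithm's coins and the simulated $\omega$'s. Each sample reveals at most one leaf value. The tables consistent with a given transcript form an affine space, which is invariant under adding the table just constructed for the revealed leaves. So the root value is uniform given the transcript, and the first action matches it with probability at most $1/q$.

*An incorrect start is rarely repaired.* Call slot $t$ *correct* if the played function satisfies $\psi(0)=s_{\omega_1\cdots\omega_{t-1}}$. Suppose slot $t<T$ is incorrect. Then $\psi$ and $\psi_{\omega_1\cdots\omega_{t-1}}$ agree on at most one point. On a perfect trajectory, slot $t+1$ can be correct only if the fresh element $\omega_t$ is that point. This has probability at most $1/(q-1)$.

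Slot $T$ of a perfect trajectory is correct. So the algorithm's trajectory is perfect with probability at most $T/(q-1)\le1/2$. Its expected cost is therefore at least $T+1/2$ for some table. Algorithms on the simplex are covered by the rounding in the proof of Corollary 6(c). □
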